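\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\supp}{\operatorname{supp}}

\title{Two Policies Suffice: Optimal Compression of Primal-Dual Mixtures
for Average Reward Constrained MDPs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The primal-dual actor-critic algorithm of Xu et al.\ solves average reward
Constrained Markov Decision Processes (CMDPs) at the rate
$\tilde\cO(1/\sqrt T)$. Its solution is a mixture of $\tilde\Theta(T)$
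policies, each of which has been observed only briefly. This paper asks how many
of them must be kept. With one constraint, we show that $T$ further steps of a
single trajectory suffice to replace any mixture by two of its policies at a loss
of $\cO(\sqrt{\tau/T})$. Here $\tau$ is the mixing time, which the learner need
not know. With $m\ge2$ constraints and large $T$, keeping $2m+2$ policies costs
$\cO(\sqrt{\tau\log^3 m/T})$, and keeping $\mathrm{poly}(m)$ policies costs
$\cO(\sqrt{\tau\log m/T})$. A lower bound shows that the first and last rates are
optimal up to constants. An online version stores only $\cO(m\log T)$ policies at
any time. No assumption on the policy parametrization is needed.
\end{abstract}

\section{Introduction}

Many Reinforcement Learning (RL) tasks never terminate, and the agent is judged
by its long-run average reward. When budgets or safety requirements must also be
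met on average, the task is a Constrained Markov Decision Process (CMDP)
\cite{altman}. For large state spaces, the standard approach alternates between
updating a parametrized policy and updating a Lagrange multiplier.

The iterates of such a method can oscillate between violating the constraint and
giving up reward \cite{ding,muller}. Its guarantee therefore concerns their
average. To achieve that average, one has to store the iterates and share time
among them.

Xu et al.\ \cite{xu} obtained the rate $\tilde\cO(1/\sqrt T)$, up to approximation
errors, for average reward CMDPs with general parametrization. Their key choice is
to make the inner loop nearly constant in length, so that there are
$K=\tilde\Theta(T)$ iterates. As a result, the solution contains about as many
policies as there were samples, and little is known about the value of any one of
them. This raises the following question.
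\begin{quote}
\emph{Can the mixture be replaced by a bounded number of its policies, without
losing the rate $1/\sqrt T$?}
\end{quote}

The standard tools fall short (Table~\ref{tab}). A random subsample of $\ell$
iterates has error of order $1/\sqrt\ell$, so it needs $\ell$ of order $T$.
Carath\'eodory's theorem reduces the mixture to $m+1$ policies when there are $m$
constraints \cite{cotter}, but it needs their exact values. One can combine the
two by sampling $n$ iterates and running each for $T/n$ steps. This gives the
bound $\tilde\cO(m/n+\sqrt{\tau n/T})$, which is at best of order $T^{-1/3}$.

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|l|c|c|c|}
\hline
Method & Policies kept & Loss & Exact values needed\\ \hline
Keep all iterates \cite{xu,naskar} & $\tilde\Theta(T)$ & $0$ & No\\ \hline
Random subsample & $\ell$ & $\cO(\sqrt{\log d/\ell})$ & No\\ \hline
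Linear program \cite{cotter} & $m+1$ & $0$ & Yes\\ \hline
Subsample, evaluate, then \cite{cotter} & $m+1$ & $\tilde\cO((\tau d/T)^{1/3})$ & No\\ \hline
This paper (Theorem \ref{thm:main}) & $m+1$ & $\cO(\sqrt{\tau d\log d/T})$ & No\\ \hline
This paper (Theorem \ref{thm:main}) & $2m+2$ & $\cO(\sqrt{\tau\log^3 d/T})$ & No\\ \hline
This paper (Theorem \ref{thm:main}) & $\tilde\cO(m^4)$ & $\cO(\sqrt{\tau\log d/T})$ & No\\ \hline\hline
\textbf{Lower bound} (Theorem \ref{thm:lower}) & $\ell\le K/C$ & $\Omega(\sqrt{\tau\log d/T})$ & N/A\\ \hline
\end{tabular}
\caption{Compressing a mixture of $K$ policies under $m$ constraints, with
$d=m+1$. The rates are for constant confidence and large $T$. The fourth row is
our own baseline and is not stated in \cite{cotter}.}
\label{tab}
\end{table}

\textbf{Challenges and contributions:} We answer the question affirmatively. For
any fixed number of constraints, $m+1$ policies suffice and the optimal loss is
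$\Theta(\sqrt{\tau/T})$. There is no dependence on $K$ and no factor $\log T$.
This is the accuracy to which a \emph{single} policy can be evaluated in $T$
steps. To our knowledge, it is the first compression result with the rate
$1/\sqrt T$ from noisy evaluations.

The first difficulty is that any choice based on noisy values tends to favor
policies whose noise happened to be helpful. We address this by \emph{thinning}.
The learner executes the current mixture and then perturbs its weights at random,
subject to leaving all estimated averages unchanged. The perturbation is
symmetric, so the estimation errors cancel even when they are biased. This is why
we need neither a burn-in period nor knowledge of the mixing time. It is also why
the number of constraints enters only through logarithms when $2m+2$ policies are
kept.

The second difficulty is that thinning takes $\log K$ rounds, which costs a factor
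$\log T$. We remove it by \emph{pruning}. We prove that a random sequence of
iterates carries weights that nearly reproduce the value of the mixture and that
decay polynomially along the sequence. Evaluation time can then be allotted by a
summable power law that is fixed in advance.

\section{Formulation}

Consider a CMDP with state space $\mathcal S$, action space $\mathcal A$ and an
unknown transition kernel. It has a reward $g_0$ and $m\ge1$ constraint functions
$g_1,\dots,g_m$, all mapping $\mathcal S\times\mathcal A$ into $[-1,1]$. The
constraints require the long-run averages of $g_1,\dots,g_m$ to be nonnegative.
We write $d=m+1$ and $g=(g_0,\dots,g_m)$. The setting of \cite{xu} is $m=1$.

We are given stationary policies $\pi_1,\dots,\pi_K$, for example the iterates of
a training run. Our only assumption is the following.

\begin{assumption}\label{ass}
The state chain $P^{\pi_k}$ of each $\pi_k$ has a stationary distribution
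$\mu_k$, and for some integer $\tau\ge1$,
$\|(P^{\pi_k})^\tau(s,\cdot)-\mu_k\|_{\rm TV}\le1/4$ for all $k$ and $s$.
\end{assumption}

Let $x_k\in[-1,1]^d$ be the stationary mean of $g$ under $\pi_k$. A
\emph{mixture} is a probability vector $q$ on $\{1,\dots,K\}$, and its value is
\[
J(q)=\sum_k q_kx_k .
\]
This is the long-run average obtained by following $\pi_k$ for a fraction $q_k$
of each block, in blocks of lengths $1,2,3,\dots$. We use the same formula for
weight vectors of total mass less than one.

The learner receives a mixture $p$, such as the uniform one. It knows neither the
$x_k$ nor $\tau$. It interacts with the CMDP along one trajectory, without
resets. At each step it chooses a policy $\pi_k$ to follow and observes
$g(s_t,a_t)$. It must return a mixture $q$ with small support that is almost as
good as $p$. We compare $J(q)$ with $J(p)$ either coordinatewise or through a
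score.

\begin{definition}
A \emph{score} is a known concave function $F:\R^d\to\R$ that is nondecreasing in
each coordinate and $1$-Lipschitz for $\|\cdot\|_\infty$. The \emph{loss} of $q$
is $F(J(p))-F(J(q))$.
\end{definition}

The main example is the normalized penalized objective
$F(y)=(y_0-\bar\lambda\max_{j\ge1}(-y_j)_+)/(1+\bar\lambda)$ with
$\bar\lambda\ge0$. For $m=1$, its numerator is the minimum of the Lagrange
function over multipliers in $[0,\bar\lambda]$. Another example is
$F(y)=\min_jy_j$. The loss is always at most $2$.

Throughout, $\delta\in(0,1)$ is a confidence parameter and $L=\ln(8d/\delta)$.
The letter $C$ denotes universal constants, and $a\lesssim b$ means $a\le Cb$.
Logarithms are hidden only by $\tilde\cO$ and $\tilde\Theta$.

\section{Algorithm}

Algorithm~\ref{alg} has three stages, each of which uses at most $T$ steps.
Pruning brings the support down to $\mathrm{poly}(d,L)$, thinning brings it to
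$2d$, and a linear program brings it to $d$. Pruning may be skipped at the price
of a factor $\log K$, so we describe thinning first.

\begin{algorithm}[t]
\caption{Mixture Compression}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} mixture $p$, score $F$, budget $T$, confidence $\delta$
\State $q^{(1)}\gets\textsc{Prune}(p)$ \Comment{Section \ref{sec:prune}}
\State $q^{(2)}\gets\textsc{Thin}(q^{(1)},2d)$ \Comment{Section \ref{sec:thin}}
\State $q^{(3)}\gets\textsc{Reduce}(q^{(2)})$ \Comment{Section \ref{sec:reduce}}
\end{algorithmic}
\end{algorithm}

\subsection{Estimation Procedure}

To \emph{run} $\pi_k$ for $N_k$ steps means to follow it from the current state
and record the average $\hat x_k$ of the observed vectors $g(s_t,a_t)$. If
$N_k=0$, we put $\hat x_k=0$. The error is $\xi_k=\hat x_k-x_k$. These estimates
are biased, and we do not correct the bias.

\subsection{Thinning}\label{sec:thin}

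A \emph{round} takes weights $w\ge0$ of total mass $W\le1$ and support size
$n\ge d+2$. It has a parameter $N$ for which $NW$ is an integer.
\begin{enumerate}
\item Allot $\lfloor Nw_k\rfloor$ steps to $\pi_k$. Allot each of the remaining
$NW-\sum_k\lfloor Nw_k\rfloor$ steps independently, with probabilities
proportional to the fractional parts of the $Nw_k$. Run each $\pi_k$ for its total
allotment $N_k$. Note that $\E N_k=Nw_k$.
\item Choose a subspace $V$ of dimension exactly $r=n-d-1$ inside
\begin{equation}\label{eq:V}
\Big\{z\in\R^{\supp w}:\ \sum_kw_kz_k=0,\ \ \sum_kw_kz_k\hat x_k=0\Big\}.
\end{equation}
\item Draw a centered Gaussian vector $y$ in $V$ with covariance $\sigma^2I_V$,
where $\sigma^2=4n/r$. Let $z$ be the Euclidean projection of $y$ onto
$V\cap[-1,1]^n$.
\item Return $w_k'=w_k(1+z_k)$.
\end{enumerate}
The new weights are nonnegative and have mass $W$. A policy is discarded when
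$z_k=-1$.

For $\ell\ge d+1$, the subroutine $\textsc{Thin}(p,\ell)$ sets
\begin{equation}\label{eq:R}
R=\big\lceil4\ln(16d\,|\supp p|/\delta)\big\rceil,\qquad N=\lfloor T/R\rfloor .
\end{equation}
Starting from $p$, it applies rounds until at most $\ell$ policies remain. If this
has not happened after $R$ rounds, it declares failure and returns an arbitrary
single policy.

\subsection{Pruning}\label{sec:prune}

Set
\[
D=\lceil d+\ln(1/\delta)\rceil,\quad B=\lceil D\ln D\rceil,\quad \kappa=1/B,
\quad M=B^4,\quad n=\lfloor T/4\rfloor .
\]
If $n<M$, $\textsc{Prune}(p)$ returns an arbitrary single policy. Otherwise it
draws $k_1,\dots,k_n$ independently from $p$ and runs $\pi_{k_i}$ for
\begin{equation}\label{eq:alloc}
N_i=\Big\lceil\frac T4\Big(\frac{\mathbf 1\{i\le M\}}{M}
+\frac{B}{(B^2+i)^{3/2}}\Big)\Big\rceil
\end{equation}
steps. Since $\sum_{i\ge1}B(B^2+i)^{-3/2}\le2$, this takes at most $T$ steps.
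Write $X_i=x_{k_i}$, and let $\hat X_i$ be its estimate.

We search among weights on $\{1,\dots,n\}$ that are close to the base weights
$e_i=(1-\kappa)\mathbf 1\{i\le M\}/M$. A deviation is charged according to the
accuracy of the estimate that it relies on. With $h_i=B(1+i/B^2)^{4/5}$, let
\begin{equation}\label{eq:Q}
\mathcal Q=\Big\{q\ge0:\ \sum_iq_i=1,\ \
\sum_i\big[B^2(e_i-q_i)_++h_i(q_i-e_i)_+\big]\le\Gamma\Big\}.
\end{equation}
The threshold $\Gamma$, which we will show to be bounded by a universal constant,
is given by
\begin{gather}
\beta_i=\frac4i\Big[(d+1)\ln(2i+1)+\ln\frac{16i(i+1)}\delta\Big],\qquad
b=\frac{\beta_M}{4\kappa},\nonumber\\
\Gamma=B^2b+(\kappa+b)h_1+\sum_{i<n}(h_{i+1}-h_i)\min\{\kappa+b,\beta_i\}
+2\sqrt T\beta_n .\label{eq:Gamma}
\end{gather}
The set $\mathcal Q$ is compact and convex. It is nonempty, because it contains
the vector obtained from $e$ by adding $\kappa$ to the first entry.

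The subroutine maximizes $F(\sum_iq_i\hat X_i)$ over $\mathcal Q$. By
Carath\'eodory's theorem for cones, it can then leave at most $d+2$ nonzero weights
among the indices $i>M$ while preserving $\sum_{i>M}q_i(1,\hat X_i,h_i)$. The
result is still a maximizer and has support at most $M+d+2$. It is returned as a
mixture of the policies $\pi_{k_i}$.

\subsection{Final Reduction}\label{sec:reduce}

Given a mixture $w$ of at most $2d$ policies, $\textsc{Reduce}(w)$ runs each of
them for $\lfloor T/(2d)\rfloor$ steps. Over mixtures $q$ of these policies, it
solves
\[
\max_q\ \sum_kq_k\hat x_{k,0}\quad\text{s.t.}\quad
\sum_kq_k\hat x_{k,j}\ge\sum_kw_k\hat x_{k,j},\quad j=1,\dots,m .
\]
It returns a basic optimal solution, which has at most $m+1$ nonzero weights.

\section{Compression Analysis}

Assumption~\ref{ass} is in force throughout. We begin with a lemma on a single
round. It says that a round removes a constant fraction of the excess policies,
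and that it changes the true value by a centered amount of order
$\sigma\sqrt{\tau W/N}$.

\begin{lemma}\label{lem:round}
Consider a round with $N\ge1$. Let $\mathcal F$ be the history before it, and let
$\mathcal G$ be the history just before $y$ is drawn. For each coordinate $j$, put
$Y_j=(N/\tau)\sum_kw_k^2\xi_{k,j}^2$. Then
\begin{enumerate}
\item[(a)] $\E[(|\supp w'|-d-1)_+\mid\mathcal G]\le\frac34(n-d-1)$;
\item[(b)] $\E[\exp(\lambda(J_j(w')-J_j(w)))\mid\mathcal G]
\le\exp(\lambda^2\sigma^2\tau Y_j/(2N))$ for all $\lambda\in\R$;
\item[(c)] $\E[\exp(Y_j/3200)\mid\mathcal F]\le2^W$.
\end{enumerate}
\end{lemma}

Summing over the rounds gives a two-sided guarantee for every coordinate.

\begin{theorem}\label{thm:thin}
Let $\ell\ge d+1$, let $R$ be as in \eqref{eq:R}, and put
\[
\varepsilon=CR\sqrt{\frac{\ell}{\ell-d}}\sqrt{\frac{\tau L}{T}} .
\]
With probability at least $1-\delta$, $\textsc{Thin}(p,\ell)$ does not fail, and
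every mixture $w$ that it produces, including its output, satisfies
$\|J(w)-J(p)\|_\infty\le\varepsilon$. On the same event,
$\|\sum_t(x_{k(t)}-J(p))\|_\infty\le\varepsilon T$, where $\pi_{k(t)}$ is the
policy followed at step $t$.
\end{theorem}

In \cite{xu}, suboptimality and violation are measured by averaging the stationary
values of the iterates. The last statement says that, measured by stationary
values, the steps spent on thinning are about as good as steps spent executing
$p$. Thinning can also be carried out while the iterates are being produced, so
that they are never all stored.

\begin{corollary}\label{cor:online}
Let $K\ge2$ policies arrive one at a time, each possibly depending on the whole
past, and let $p$ be uniform. Let $N$ be a positive multiple of $K$, and put
$\bar R=R\lceil\log_2K\rceil$. There is a procedure that stores $\cO(d\log K)$
policies, uses at most $N\bar R$ steps, and returns a mixture $q$ of at most $2d$
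policies. With probability at least $1-\delta$,
$\|J(q)-J(p)\|_\infty\lesssim\sqrt{\tau\bar RL/N}$.
\end{corollary}

The factor $R$ grows with $K$. Its removal rests on the following fact about
random samples, which involves no estimation.

\begin{lemma}\label{lem:cub}
Suppose that $n\ge M$. Then $\Gamma\le C$. Moreover, with probability at least
$1-\delta/2$ over $k_1,\dots,k_n$, there is $q^*\in\mathcal Q$ with
$\|\sum_iq_i^*X_i-J(p)\|_\infty\le\Gamma/\sqrt T$.
\end{lemma}

We can now state the main result.

\begin{theorem}\label{thm:main}
For every mixture $p$ and score $F$, Algorithm~\ref{alg} uses at most $3T$ steps.
With probability at least $1-3\delta$, its outputs satisfy
\[
F(J(p))-F(J(q^{(a)}))\lesssim\Lambda_a\sqrt{\frac{\tau L}T}+\frac{\tau B^4}T,
\qquad a=1,2,3,
\]
where $\Lambda_1=1$, $\Lambda_2=L$ and $\Lambda_3=L+\sqrt d$. Their supports have
sizes at most $B^4+d+2$, $2m+2$ and $m+1$, respectively. In particular, for fixed
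$m$ and $\delta$, the mixture $q^{(3)}$ has loss $\cO(\sqrt{\tau/T})$, uniformly
in $K$, $\tau$ and $T$.
\end{theorem}

The number $m+1$ cannot be lowered. Take one state and $d$ actions whose vectors
$g$ are the standard basis vectors, with one policy for each action. For
$F(y)=\min_jy_j$, the uniform mixture has score $1/d$, whereas every mixture of at
most $m$ of the policies has score $0$. The next theorem shows that the rate
cannot be improved either.

\begin{theorem}\label{thm:lower}
There are universal constants $c,C>0$ with the following property. Let
$m,\ell\ge1$, $\tau\ge4$, $K\ge C\ell$ and $T\ge\tau\ell\ln(Kd)$. Let $p$ be
uniform and $F(y)=\min_jy_j$. Consider any learner that takes at most $T$ steps
and returns a mixture of at most $\ell$ policies, even one that knows $\tau$.
Then there are an ergodic CMDP, in which every stationary policy has mixing time
at most $\tau$, and $K$ policies for which the loss is at least
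$c\sqrt{\tau\ln d/T}$ with probability at least $1/2$.
\end{theorem}

Thus, at constant confidence and for large $T$, the rate of $q^{(1)}$ is optimal
in $\tau$, $T$ and $m$ together. The rate of $q^{(2)}$ is within a factor
$\log d$ of optimal, and the rate of $q^{(3)}$ is optimal for every fixed $m$.
We finally return to the algorithm that motivated the question.

\begin{corollary}\label{cor:two}
Let $m=1$, $T\ge3$, and let $p$ be a mixture of $K\le T$ policies. With
$\delta=1/T$, the mixture $q=\textsc{Reduce}(\textsc{Thin}(p,4))$ has at most two
policies and is found in at most $2T$ steps. With probability at least $1-2/T$,
\[
J_j(q)\ge J_j(p)-\tilde\cO\big(\sqrt{\tau/T}\big),\qquad j=0,1 .
\]
\end{corollary}

The corollary holds conditionally on the training run, so guarantees for the
uniform mixture of the iterates pass to two of them. For example, under its
assumptions, \cite[Theorem 4.9]{xu} bounds the expected optimality gap and the
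expected violation of that mixture by
$\tilde\cO(\sqrt{\epsilon_{\rm bias}}+\sqrt{\epsilon_{\rm app}}+1/\sqrt T)$. Here
the first two terms are the policy and critic approximation errors, and the
dependence on $\tau$ is suppressed. The same bounds hold for $q$. A single random
iterate also matches $J(p)$ in expectation, but the iterate actually drawn can be
worse by a constant. The mixture $q$ is as good as $p$, up to the stated error,
with high probability.

\section{Conclusion}

The $\tilde\Theta(T)$ policies produced by a primal-dual actor-critic run can be
replaced by two of them without losing the rate $1/\sqrt T$. For any fixed number
of constraints, the optimal compression loss is $\Theta(\sqrt{\tau/T})$, and it is
attained without knowing the mixing time. Two gaps remain as $m$ grows. Our upper
bound exceeds the lower bound by a factor $\log m$ for $2m+2$ policies, and by a
factor $\sqrt m$ for exactly $m+1$ policies. We do not know whether either factor
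is necessary.

\appendix

\section{Related Works}

For average reward CMDPs with general parametrization, the rate
$\tilde\cO(T^{-1/5})$ of \cite{bai} was improved to $\tilde\cO(T^{-1/2})$ in
\cite{xu}. Naskar and Aggarwal \cite{naskar} obtain this rate with neural critics
and an unknown mixing time. Their guarantee is again an average over $\Theta(T)$
iterates. In tabular problems, a mixture can be converted into one policy through
its occupancy measure \cite{chen}, but that policy need not belong to a given
parametrized class. Last-iterate methods \cite{ding,muller,lu} avoid mixtures by
changing the training algorithm. Our procedure leaves training unchanged and
applies to an arbitrary list of policies.

The closest earlier work is that of Cotter, Jiang and Sridharan \cite{cotter},
who shrink a mixture of primal-dual iterates to $m+1$ components by a linear
program. Cai et al.\ \cite{cai} keep few policies in constrained RL by a
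minimum-norm-point method. These methods take the value vectors of the components
as input, as do recombination \cite{litterer}, balanced sampling \cite{deville}
and kernel thinning \cite{dwivedi}. We study the number of noisy observations
that the reduction needs.

Several of our ingredients are borrowed. Repeated partial coloring is a standard
way to sparsify \cite{lovett}, and obtaining the coloring by projecting a Gaussian
is due to Rothvoss \cite{rothvoss}. Counting the dimension of a face through
Stein's identity comes from shape-restricted regression \cite{meyer}. The equal
budget per round resembles sequential halving \cite{karnin}, and
Corollary~\ref{cor:online} uses merge-and-reduce \cite{bentley}. The allocation
\eqref{eq:alloc} is in the spirit of Levin's work investment strategy
\cite{goldreich}, which searches for a single good item. The question of when a
random convex hull contains the mean is studied in \cite{hayakawa}.
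Lemma~\ref{lem:cub} also controls where the weights lie, which is what makes noisy
evaluation affordable.

\section{Preliminary Results for Compression Analysis}

\begin{lemma}\label{lem:run}
Run $\pi_k$ for $n\ge1$ steps, where $k$ and $n$ are determined by the history
$\mathcal F$ before the run. Let $\xi$ be any coordinate of the error. Then
$\xi=\xi'+\xi''$ with
\[
\E[e^{\lambda\xi'}\mid\mathcal F]\le e^{100\lambda^2\tau/n}\quad(\lambda\in\R),
\qquad|\xi''|\le\frac{8\tau}n .
\]
Moreover, $\E[\exp(n\xi^2/(1600\tau))\mid\mathcal F]\le2$.
\end{lemma}

\begin{proof}
If $n<\tau$, take $\xi'=0$ and use $|\xi|\le2$. Suppose $n\ge\tau$, and write
$f_t=g_j(s_t,a_t)-x_{k,j}$. After $t$ steps, the total variation distance to
$\mu_k$ is at most $2^{-\lfloor t/\tau\rfloor}$ \cite[Section 4.5]{lp}. Hence
$U(s)=\sum_{t\ge0}\E[f_t\mid s_0=s]$ satisfies $|U|\le4\tau$.

The variables $f_t+U(s_{t+1})-U(s_t)$ are martingale differences. Let $n\xi'$ be
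their sum over the run, so that $n\xi''=U(s_0)-U(s_n)$. Split the run into
$\lceil n/\tau\rceil\le2n/\tau$ blocks of length at most $\tau$. By telescoping,
the sum over each block is at most $10\tau$ in absolute value. Hoeffding's lemma,
applied to each block, gives the bound on $\xi'$.

If $\E e^{\lambda Z}\le e^{\lambda^2v/2}$ for all $\lambda$, then integrating
over $\lambda\sim\mathcal N(0,1/(2v))$ gives $\E e^{Z^2/(4v)}\le\sqrt2$. Apply
this to $\xi'$ with $v=200\tau/n$. Since
$n\xi^2/(1600\tau)\le n(\xi')^2/(800\tau)+0.08$, the last claim follows.
\end{proof}

We also use two classical results.

\begin{lemma}[{\cite[Theorem 5.5]{blm}}]\label{lem:gauss}
If $y\sim\mathcal N(0,\sigma^2I)$ and $f$ is $a$-Lipschitz, then
$\E e^{\lambda(f(y)-\E f(y))}\le e^{\lambda^2\sigma^2a^2/2}$ for all
$\lambda\in\R$.
\end{lemma}

\begin{lemma}[{Vapnik--Chervonenkis; see \cite[Theorem 5.1]{bbl}}]\label{lem:vc}
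Let $\mathcal H$ be a class of sets of VC dimension $v$, and let $\mathsf P_i$ be
the empirical measure of $i$ independent samples from $\mathsf P$. For
$\eta\in(0,1)$, put $\beta=\frac4i[v\ln(2i+1)+\ln(4/\eta)]$. Each of the
following inequalities holds for all $H\in\mathcal H$ with probability at least
$1-\eta$:
\[
\mathsf P(H)-\mathsf P_i(H)\le\sqrt{\beta\,\mathsf P(H)},\qquad
\mathsf P_i(H)-\mathsf P(H)\le\sqrt{\beta\,\mathsf P_i(H)} .
\]
\end{lemma}

\section{Proof of Lemma \ref{lem:round}}

For (a) and (b), condition on $\mathcal G$. Let $\Pi:V\to V\cap[-1,1]^n$ be the
projection, so that $z=\Pi(y)$. The map $\Pi$ is odd and $1$-Lipschitz.

(a) Let $t_+$ and $t_-$ count the coordinates of $z$ equal to $1$ and to $-1$.
Near almost every $y$, the map $\Pi$ is the orthogonal projection onto the affine
hull of the face that contains $z$ in its relative interior. That face is parallel
to $\{v\in V:v_k=0\text{ whenever }|z_k|=1\}$. Therefore
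$\operatorname{div}\Pi(y)\ge(r-t_+-t_-)_+$ almost everywhere. Gaussian integration
by parts gives
\[
\sigma^2\,\E\operatorname{div}\Pi(y)=\E\langle y,\Pi(y)\rangle
\le\sqrt n\,\E\|y\|_2\le\sigma\sqrt{nr}.
\]
Since $\sigma^2=4n/r$, we obtain $\E(r-t_+-t_-)_+\le r/2$, that is,
$\E\min\{t_++t_-,r\}\ge r/2$. The variables $t_+$ and $t_-$ have the same law,
and $\min\{\cdot,r\}$ is subadditive. Thus $\E\min\{t_-,r\}\ge r/4$. Finally,
$(|\supp w'|-d-1)_+=r-\min\{t_-,r\}$.

(b) By \eqref{eq:V},
\[
J_j(w')-J_j(w)=\sum_kw_kz_kx_{k,j}=-\sum_kw_k\xi_{k,j}\,\Pi(y)_k .
\]
The right side is an odd function of $y$, so its mean is zero. Its squared
Lipschitz constant is at most $\sum_kw_k^2\xi_{k,j}^2=\tau Y_j/N$. Apply
Lemma~\ref{lem:gauss}.

(c) Put $Z_k=Nw_k\xi_{k,j}^2/\tau$, so that $Y_j=\sum_kw_kZ_k$. If $Nw_k<1$, then
$Z_k\le4$. Otherwise $Nw_k\le2\lfloor Nw_k\rfloor\le2N_k$, and
Lemma~\ref{lem:run} applies. In both cases $\E[e^{Z_k/3200}\mid\mathcal F]\le2$.
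Convexity of the exponential gives $\E[e^{Y_j/(3200W)}\mid\mathcal F]\le2$.
The claim follows from the concavity of $u\mapsto u^W$. \qed

\section{Proof of Theorem \ref{thm:thin} and Corollary \ref{cor:online}}

\subsection*{A bound for a sequence of rounds}

Consider a bounded number of adaptively chosen rounds, all with the same
$N\ge1$. Suppose that each has $\sigma^2\le\bar\sigma^2$, and that their masses
sum to at most a number $A\ge\ln(4d/\delta)$. By Lemma~\ref{lem:round}(c), the
product over rounds of $2^{-W}e^{Y_j/3200}$ is a supermartingale. Hence
\[
\Pr\Big(\sum_{\rm rounds}Y_j>6400A\Big)\le2^Ae^{-2A}\le\frac\delta{4d}.
\]
Let $S$ be the running sum of the increments $J_j(w')-J_j(w)$, and let $v$ be the
running sum of $\sigma^2\tau Y_j/N$. Outside the event above,
$v\le\bar v:=6400\bar\sigma^2\tau A/N$ at all times. By Lemma~\ref{lem:round}(b),
$\exp(\lambda S-\lambda^2v/2)$ is a nonnegative supermartingale. Its maximal
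inequality, with $\lambda=\pm u/\bar v$, bounds the probability that
$|S|\ge u$ and $v\le\bar v$ at some time by $2e^{-u^2/(2\bar v)}$. Take
$u=\sqrt{2\bar vL}$ and a union bound over $j$. With probability at least
$1-\delta/2$, at all times,
\begin{equation}\label{eq:sum}
\Big\|\sum_{\text{rounds so far}}\big(J(w')-J(w)\big)\Big\|_\infty
\lesssim\bar\sigma\sqrt{\frac{\tau AL}N}.
\end{equation}

\subsection*{Proof of Theorem \ref{thm:thin}}

Consider the process that equals $|\supp w|-d-1$ while $|\supp w|>\ell$, and zero
afterwards. It is at least $1$ until the subroutine stops. By
Lemma~\ref{lem:round}(a), whose proof does not use $N\ge1$, its mean contracts by
$3/4$ in each round. Since $(3/4)^4<1/e$, the probability of failure is at most
$|\supp p|(3/4)^R\le\delta/4$.

If $N=0$, then $R>T$ and the remaining claims are trivial. Otherwise
$N\ge T/(2R)$. Each round has $n\ge\ell+1$, and so
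$\sigma^2\le4(\ell+1)/(\ell-d)$. Now \eqref{eq:sum} with $A=R$ gives the bound on
$\|J(w)-J(p)\|_\infty$.

For the last claim, write
\[
\sum_t\big(x_{k(t)}-J(p)\big)=\sum_{\rm rounds}N\big(J(w)-J(p)\big)
+\sum_{\rm rounds}\sum_k(N_k-Nw_k)x_k .
\]
The first sum is controlled by the bound just proved, since $NR\le T$. The second
is a sum of at most $T$ martingale differences, one for each randomly allotted
step, and each is bounded by $2$ in every coordinate. By Azuma's inequality, its
norm is at most $\sqrt{8TL}$ with probability at least $1-\delta/4$. \qed

\subsection*{Proof of Corollary \ref{cor:online}}

Place the policies, in order of arrival and with weight $1/K$ each, at the leaves
of a binary tree of height $\lceil\log_2K\rceil$. As soon as both children of a
node are finished, unite their weighted lists and discard the children. Then
apply at most $R$ rounds with parameter $N$, stopping when at most $2d$ policies
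remain. If more remain, abort and return a single policy.

At most one finished node per level is waiting at any time, so the storage is
$\cO(d\log K)$. The mass of each node is a multiple of $1/K$, so $NW$ is an
integer. The masses on each level sum to at most $1$. Hence the masses of all
rounds sum to at most $\bar R$, and at most $N\bar R$ steps are taken.

There are fewer than $K$ merges, and each starts with at most $4d$ policies. The
probability of aborting is therefore at most $4dK(3/4)^R\le\delta/4$. Every round
has $\sigma^2\le12$. The difference $J(q)-J(p)$ is the sum of the increments of
all rounds, so \eqref{eq:sum} with $A=\bar R$ completes the proof. \qed

\section{Proof of Lemma \ref{lem:cub}}

\subsection*{The size of $\Gamma$}

We have $\beta_i\lesssim D\ln(2i+1)/i$ and $D\ln B\lesssim B$. Consequently,
\[
b\lesssim B^{-2},\qquad\kappa+b\lesssim B^{-1},\qquad
\beta_i\lesssim\frac Bi\Big(1+\ln\frac i{B^2}\Big)\quad\text{for }i\ge B^2 .
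\]
Also $h_1\le2B$ and $h_{i+1}-h_i\le B^{-1}(1+i/B^2)^{-1/5}$. Thus the first two
terms of \eqref{eq:Gamma} are bounded. In the sum, the terms with $i\le B^2$
contribute $\lesssim B^2\cdot B^{-1}\cdot B^{-1}=1$. The others contribute
\[
\lesssim\sum_{i>B^2}\frac1i\Big(\frac i{B^2}\Big)^{-1/5}\Big(1+\ln\frac i{B^2}\Big)
\lesssim\int_1^\infty u^{-6/5}(1+\ln u)\,du\lesssim1 .
\]
Finally, $B\le T^{1/4}$ gives $\sqrt T\beta_n\lesssim B\ln T/\sqrt T\lesssim1$.

\subsection*{A good event}

Let $\mathsf P$ be the law of $X_1$. It has finite support in $[-1,1]^d$ and mean
$J(p)$. The sets $\{f>0\}$, with $f$ affine on $\R^d$, form a class of VC dimension
$d+1$. Apply Lemma~\ref{lem:vc} for every $i$, with $\eta=\delta/(4i(i+1))$. With
probability at least $1-\delta/2$, all such sets $H$ satisfy
\begin{align}
\mathsf P(H)&\le\beta_i\quad\text{whenever }X_1,\dots,X_i\notin H,\label{eq:net}\\
(1-\kappa)\mathsf P_M(H)&\le\mathsf P(H)+b .\label{eq:dom}
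\end{align}
For \eqref{eq:dom} we used $\sqrt{\beta_Mu}\le\kappa u+\beta_M/(4\kappa)$. We work
on this event and construct $q^*=e-u+v$ in two steps.

\subsection*{Removing over-represented points}

We claim that the following compact convex subsets of $\R^{d+1}$ intersect, where
$\mu$ ranges over measures:
\[
\Big\{\sum_i(e_i-u_i)(1,X_i):\ 0\le u\le e,\ \sum_iu_i\le b\Big\},\qquad
\Big\{\int(1,x)\,d\mu(x):\ 0\le\mu\le\mathsf P\Big\}.
\]
If they do not, strict separation gives an affine $f$ such that
$\sum_i(e_i-u_i)f(X_i)>\int f_+\,d\mathsf P$ for every admissible $u$. Choose $u$
by removing mass $\min\{b,1-\kappa\}$ from $e$, starting with the largest values
of $f(X_i)$. By \eqref{eq:dom}, for every $t$ the mass that remains on $\{f>t\}$ is
\[
\big((1-\kappa)\mathsf P_M(f>t)-b\big)_+\le\mathsf P(f>t).
\]
Integrating over $t\ge0$ gives
$\sum_i(e_i-u_i)f_+(X_i)\le\int f_+\,d\mathsf P$, a contradiction.

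Fix $u$ and $\mu$ that give a common point, and put $\nu=\mathsf P-\mu$. Then
$0\le\nu\le\mathsf P$, its mass is $|\nu|=\kappa+\sum_iu_i\le\kappa+b$, and
\begin{equation}\label{eq:rest}
J(p)=\sum_i(e_i-u_i)X_i+\int x\,d\nu(x).
\end{equation}

\subsection*{Representing the remainder}

Let $v$ range over nonnegative vectors in $\R^n$ of mass $|\nu|$. By the minimax
theorem,
\begin{equation}\label{eq:minimax}
\min_v\Big\{\sum_ih_iv_i+\sqrt T\Big\|\int x\,d\nu-\sum_iv_iX_i\Big\|_\infty\Big\}
=\max_{\|a\|_1\le\sqrt T}\int f_a\,d\nu ,
\end{equation}
where $f_a(x)=\langle a,x\rangle-\max_i(\langle a,X_i\rangle-h_i)$.

Fix $a$. We have $f_a(X_i)\le h_i$ for all $i$, and $h$ is increasing. So for
$t\ge h_i$, the set $\{f_a>t\}$ contains none of $X_1,\dots,X_i$. By
\eqref{eq:net}, its $\nu$-mass is at most $\min\{\kappa+b,\beta_i\}$. Moreover,
$f_a(x)\le\langle a,x-X_1\rangle+h_1\le2\sqrt T+h_n$ on $[-1,1]^d$. Therefore
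\[
\int f_a\,d\nu\le\int_0^\infty\nu(f_a>t)\,dt
\le(\kappa+b)h_1+\sum_{i<n}(h_{i+1}-h_i)\min\{\kappa+b,\beta_i\}+2\sqrt T\beta_n .
\]
The right side equals $\Gamma-B^2b$.

Let $v$ attain the minimum in \eqref{eq:minimax}, and put $q^*=e-u+v$. This is a
probability vector with $(e-q^*)_+\le u$ and $(q^*-e)_+\le v$. Its charge in
\eqref{eq:Q} is at most $B^2b+\sum_ih_iv_i\le\Gamma$, so $q^*\in\mathcal Q$. The
error bound follows from \eqref{eq:rest} and \eqref{eq:minimax}. \qed

\section{Proof of Main Theorems (Theorem \ref{thm:main} and Theorem \ref{thm:lower})}

\subsection{Loss of Pruning}

If $n<M$, then $\tau B^4/T>1/4$ and the bound is trivial. Otherwise put
$\xi_i=\hat X_i-X_i$ and $\varepsilon_0=\sqrt{\tau L/T}$. By Lemma~\ref{lem:run}
and a union bound, with probability at least $1-\delta/4$,
\[
\|\xi_i\|_\infty^2\le\frac{1600\tau}{N_i}\ln\frac{8d\,i(i+1)}\delta
\lesssim\frac\tau{N_i}\Big(L+\ln\Big(1+\frac i{B^2}\Big)\Big)\quad\text{for all }i .
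\]
Here we used $\ln B\lesssim L$. The first term of \eqref{eq:alloc} now gives
$\|\xi_i\|_\infty\lesssim\varepsilon_0B^2$ for $i\le M$. The second term gives
$N_i\ge T/(4B^2(1+i/B^2)^{3/2})$. Since $3/4<4/5$, it follows that
$\|\xi_i\|_\infty\lesssim\varepsilon_0h_i$ for all $i$. By \eqref{eq:Q},
\begin{equation}\label{eq:dev}
\Big\|\sum_i(q_i-e_i)\xi_i\Big\|_\infty\lesssim\Gamma\varepsilon_0
\quad\text{for every }q\in\mathcal Q .
\end{equation}

For the base weights, use the decomposition of Lemma~\ref{lem:run} and the bound
$N_i\ge T/(4M)$ for $i\le M$. In each coordinate,
$|\sum_ie_i\xi_i''|\le32\tau M/T$. Conditioning on the runs one after another
gives $\E\exp(\lambda\sum_ie_i\xi_i')\le\exp(400\lambda^2\tau/T)$. Hence
$\|\sum_ie_i\xi_i\|_\infty\lesssim\varepsilon_0+\tau M/T$ with probability at
least $1-\delta/4$. Together with \eqref{eq:dev} and $\Gamma\le C$, this yields
\[
\Delta:=\sup_{q\in\mathcal Q}\Big\|\sum_iq_i\xi_i\Big\|_\infty
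\lesssim\varepsilon_0+\frac{\tau B^4}T .
\]
Let $q^*$ be given by Lemma~\ref{lem:cub}. Since $q^{(1)}$ maximizes the estimated
score over $\mathcal Q$, with probability at least $1-\delta$,
\[
F(J(q^{(1)}))\ge F\Big(\sum_iq_i^*\hat X_i\Big)-\Delta
\ge F(J(p))-2\Delta-\Gamma/\sqrt T .
\]
This is the case $a=1$ of Theorem~\ref{thm:main}.

\subsection{Loss of Thinning and of the Final Reduction}

The mixture $q^{(1)}$ has at most $B^4+d+2$ policies, so the second stage has
$R\lesssim L$. Theorem~\ref{thm:thin} with $\ell=2d$ gives
$\|J(q^{(2)})-J(q^{(1)})\|_\infty\lesssim L\varepsilon_0$ with probability at
least $1-\delta$. This proves the case $a=2$.

Now consider $q=\textsc{Reduce}(w)$. If $T\ge2d$, apply Lemma~\ref{lem:run} and a
union bound over at most $2d^2$ pairs $(k,j)$. With probability at least
$1-\delta$, every estimation error is $\lesssim\sqrt d\,\varepsilon_0$. If $T<2d$,
this holds trivially. Since $w$ is feasible for the linear program, the estimated
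value of $q$ is at least that of $w$ in every coordinate. Hence
\begin{equation}\label{eq:red}
J_j(q)\ge J_j(w)-C\sqrt d\,\varepsilon_0,\qquad j=0,\dots,m .
\end{equation}
As $F$ is nondecreasing and Lipschitz, this proves the case $a=3$. For the last
sentence of Theorem~\ref{thm:main}, use $\tau/T\le\sqrt{\tau/T}$ when $T\ge\tau$,
and the bound $2$ on the loss otherwise. \qed

Corollary~\ref{cor:two} follows from Theorem~\ref{thm:thin} and \eqref{eq:red},
with $d=2$, $\ell=4$ and $R,L\lesssim\ln T$.

\subsection{The Lower Bound}

\textbf{The instances.} Let $d'=\lfloor d/2\rfloor$ and $\rho=2/\tau\le1/2$. An
instance is specified by vectors $\theta_1,\dots,\theta_K\in\R^{d'}$. The states
are a state $\circ$ and the points of $\{-1,1\}^{d'}$. The actions are
$1,\dots,K$, and $\pi_k$ always plays $k$.

From $\circ$, action $k$ triggers a \emph{draw} with probability $\rho$, and
otherwise stays at $\circ$. A draw moves to $\operatorname{sign}(\theta_k+Z)$,
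where $Z$ is a fresh standard Gaussian vector. From any other state, every action
returns to $\circ$ with probability $\rho$, and otherwise stays. The vector $g$ is
zero at $\circ$. At $s\in\{-1,1\}^{d'}$ it is $(s,-s)$, with one entry repeated
if $d$ is odd.

Every stationary policy gives an irreducible and aperiodic chain. From every state
the next state is $\circ$ with probability at least $\rho$. The distance to
stationarity after $\tau$ steps is therefore at most $(1-\rho)^\tau<1/4$. The
stationary mass of $\circ$ is $1/2$. Let $\psi=2\Phi-1$, where $\Phi$ is the
standard normal distribution function. Then
\begin{equation}\label{eq:score}
F(J(q))=-\frac12\max_{j\le d'}\Big|\sum_kq_k\psi(\theta_{k,j})\Big| .
\end{equation}
The function $\psi$ is odd and $1$-Lipschitz, and $\psi'\ge0.48$ on $[-1,1]$. Let
$\tilde\psi$ agree with $\psi$ on $[-1,1]$ and continue linearly with slope
$\psi'(1)$ outside this interval.

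\textbf{The posterior.} Put $N=20T/\tau$, and draw all $\theta_{k,j}$
independently from $\mathcal N(0,\ell/N)$. Let $\mathcal D$ consist of the
trajectory, the learner's internal randomness, and the vectors $\theta_k+Z$ of all
draws. The output $q$ is determined by $\mathcal D$. The likelihood of
$\mathcal D$ depends on $\theta$ only through the Gaussian observations. So, given
$\mathcal D$, the $\theta_{k,j}$ are independent Gaussians of variance $1/n_k$,
where $n_k$ is $N/\ell$ plus the number of draws made with action $k$.

The expected number of draws is at most $\rho T=N/10$. Hence there are at most $N$
draws with probability at least $0.9$. In that case
$n_*:=\sum_{k\in\supp q}n_k\le2N$. Condition on such a $\mathcal D$, and put
\[
\bar\theta_j=\frac1{n_*}\sum_{k\in\supp q}n_k\theta_{k,j},\qquad
G_j=\sum_kq_k\tilde\psi(\theta_{k,j}).
\]
The variable $\bar\theta_j$ is Gaussian with variance $1/n_*$. It is uncorrelated
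with the differences $(\theta_{k,j}-\bar\theta_j)_{k\in\supp q}$, and hence
independent of them. When these differences are fixed, $G_j$ is an increasing
function of $\bar\theta_j$ with slope at least $0.48$. The event $|G_j|\le t$ thus
confines $\bar\theta_j$ to an interval of length at most $2t/0.48$. The $G_j$ are
independent given $\mathcal D$, so
\[
\Pr\Big(\max_j|G_j|\le t\ \Big|\ \mathcal D\Big)\le\psi\big(3t\sqrt N\big)^{d'} .
\]
The right side is at most $0.1$ for $t=c_1\sqrt{\ln(2d')/N}$, where $c_1>0$ is a
sufficiently small universal constant.

\textbf{Conclusion.} Since $N\ge20\ell\ln(Kd)$, the probability that some
$|\theta_{k,j}|$ exceeds $1$ is at most $2Kd'e^{-N/(2\ell)}\le0.1$. Outside this
event, $\tilde\psi$ can be replaced by $\psi$ in $G_j$. By Lemma~\ref{lem:gauss},
with probability at least $0.9$,
\[
\max_j\Big|\frac1K\sum_k\psi(\theta_{k,j})\Big|
\le\sqrt{\frac{2\ell\ln(20d')}{NK}}\le\frac t2 ,
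\]
where the last step uses $K\ge C\ell$. Each of the four bad events has probability
at most $0.1$. By \eqref{eq:score}, the loss is at least $t/4$ with probability at
least $0.6$ over the prior and the run. The same therefore holds for some fixed
$\theta$. Since $t/4\ge c\sqrt{\tau\ln d/T}$, this proves
Theorem~\ref{thm:lower}. \qed

\end{document}
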